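# STRICTLY CONCAVE PROGRAMMING WITH LINEAR CONSTRAINTS IN A SINGLY EXPONENTIAL NUMBER OF TRIALS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper gives a deterministic procedure, with an explicit worst-case bound, for the problem

(P)  Maximize $f(x)$ subject to $s_i(x)\equiv a_ix+b_i\ge 0$, $i=1,\dots,m$.

Here $x\in\mathbb R^n$, and $f$ is differentiable, strictly concave, and attains its unconstrained maximum. The constraints may be degenerate or infeasible. We write $r$ for the rank of the vectors $a_i$, so that $r\le n$, and we take $r\ge1$ and $m\ge2$.

Geoffrion [9] solves (P) by *trials*. A trial imposes some constraints as equations, drops the others, and solves the resulting system exactly. His search starts from a set $S^0$ of constraints and changes one index per *generation*. For a feasible problem with independent binding constraints, he determines the number of generations exactly. For a degenerate problem he gives no count, and for an infeasible one his bound is the distance to the farthest minimally infeasible set. The number of sets available for trial can be of order $m^{r+1}$. Later deterministic methods need $r^{O(r)}\log m$ trials (section 4.1).

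We prove three results.

1. **A singly exponential bound.** A deterministic rule solves (P), or exhibits an infeasible subset of the constraints, in at most $K\,40^r\log m$ trials. The constant $K$ is absolute. No condition number or bound on the size of the data is involved.
2. **The exact number of generations.** In all cases, degenerate and infeasible ones included, Geoffrion's search ends after exactly $\delta$ generations. Here $\delta$ is the distance from $S^0$ to the nearest set at which the search could stop.
3. **A reduction to linearly many constraints.** For each fixed $\varepsilon>0$, (P) reduces deterministically to $O(2^{\varepsilon r}\log m)$ subproblems, each retaining $O(r)$ of the constraints.

The first result improves the deterministic count of trials, which are the only steps that involve $f$. The arithmetic used to select them is $(r+1)^{O(r)}mn\log m$, so we do not claim a singly exponential running time. Nor do we match the subexponential expected bounds known for randomized rules.

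Section 2 develops the rule under two restrictions, and section 3 lifts them. Section 4 treats the reduction and earlier work. Formal statements and proofs are collected in the Appendix.

We end this section with definitions. Put $M=\{1,\dots,m\}$ and $h=r+1$. The distance between two sets is the size of their symmetric difference. A set $S\subseteq M$ is a *trial set* if the affine functions $s_i$, $i\in S$, are linearly independent. Thus $|S|\le h$. There are two kinds.

* If the vectors $a_i$, $i\in S$, are linearly independent, we call $S$ *independent*. The trial finds the unique solution $(x^S,u^S)$ [9, Proposition 1] of
$$\nabla f(x)+\sum_i u_ia_i=0,\qquad s_i(x)=0\ \ (i\in S),\qquad u_i=0\ \ (i\notin S).$$
The *alarms* are the indices $i$ with $s_i(x^S)<0$ or $u_i^S<0$.
* Otherwise we call $S$ *dependent*. The trial finds the unique vector $y^S$, supported in $S$, with $\sum_i y_i^Ss_i\equiv-1$. The alarms are the indices with $y_i^S<0$.

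These are the trials and alarms of [9], whose vector $z^S$ is a positive multiple of $y^S$. To *heed* an alarm is to add its index to $S$ if absent and to remove it if present. The result is again a trial set.

A trial set without alarms is *terminal*. If it is independent, then $x^S$ solves (P), by the Kuhn–Tucker conditions. If it is dependent, then $y^S\ge0$ proves that its constraints are infeasible.

## 2. DEVELOPMENT UNDER TWO RESTRICTIONS

For now we suppose (a) that there are $O(h^3)$ constraints, and (b) that no initial set $S^0$ is supplied.

For $G\subseteq M$, let $P(G)$ be the problem that retains only the constraints in $G$. A trial set $S\subseteq G$ is *terminal for $G$* if it has no alarm in $G$. Such a set always exists (Lemma 1), and solving $P(G)$ will mean finding one.

### 2.1 Candidates and Patterns

Call every subset of $G$ with at most $h$ elements a *candidate*. Call
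$$V_G(x)=\{i\in G: s_i(x)<0\}$$
the *pattern* of the point $x$.

Suppose that we solve a subproblem $P(R)$, $R\subseteq G$, and that its solution $x$ violates some constraint of $G$. Every set terminal for $G$ must then meet $V_G(x)$ (Lemma 2). All candidates disjoint from this pattern can be discarded, whether or not they lie in $R$.

Which pattern occurs depends on $f$. The list of possible patterns depends only on the constraints, and for $|G|\ge h$ it has at most $(e|G|/h)^h$ members (Lemma 3). We can therefore choose $R$ so that every possible outcome is useful.

Specifically, let there be at most $N$ patterns. One can choose $C$ of the surviving candidates so that any pattern disjoint from all $C$ of them is disjoint from a fraction at least $N^{-1/C}$ of the survivors (Lemma 4). We take their union as $R$.

### 2.2 Determining the Subproblems

Fix an integer $C\ge5$, and put $C_0=C$ and $C_{j+1}=C_j^2$. The rule is recursive.

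> **SOLVE($G$)**
>
> 0. If $|G|\le Ch$, try every trial set contained in $G$, and return one that is terminal for $G$.
> 1. Otherwise find $j$ with $C_jh<|G|\le C_{j+1}h$, and put $N=(eC_{j+1})^h$. List the patterns of $G$. Let $\mathcal F$ be the family of all candidates.
> 2. Choose $C_j$ members of $\mathcal F$ by Lemma 4, and let $R$ be their union. Put $S=$ SOLVE($R$).
> 3. If $S$ is terminal for $G$, return it. Otherwise delete from $\mathcal F$ every set disjoint from $V_G(x^S)$, and go to step 2.

A pass through steps 2 and 3 is guaranteed to discard only an exponentially small fraction of the candidates. Apart from a polynomial factor, the bound on the number of passes is
$$\exp\Big(h\,\frac{1+2\ln C_j}{C_j}\Big).$$
These numbers multiply across the levels of the recursion. Their exponents form a convergent series, so the product is singly exponential (Propositions 1 and 2). For $C=5$, with the enumeration in step 0 included, the base is less than 40.

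### 2.3 An Example

The following small problem shows how candidates are discarded. Let $f(x)=-x_1^2-x_2^2$, and let $s_1,\dots,s_6$ be
$$x_1-1,\quad x_2-1,\quad x_1+x_2-3,\quad 5-x_1,\quad 5-x_2,\quad x_1-x_2-1.$$
Here $h=3$, and there are 42 candidates. The subproblem with $R=\{1,2\}$ has solution $(1,1)$, whose pattern is $\{3,6\}$. This discards 15 candidates, only four of which are subsets of $R$. The optimum is $(2,1)$, and both terminal sets, $\{2,6\}$ and $\{3,6\}$, survive.

## 3. REMOVING THE RESTRICTIONS

### 3.1 Allowing Any Number of Constraints

Restriction (a) is removed by a known method: Clarkson's reweighting [5], with the deterministic nets of Chazelle and Matoušek [4]. It reduces (P) to $O(h\log m)$ subproblems with $O(h^2\log h)$ constraints each (Proposition 3). Applying SOLVE to these gives the bound $K\,40^r\log m$ of Theorem 1.

### 3.2 Allowing an Initial Trial Set

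In Geoffrion's search, generation 0 consists of $S^0$. Each later generation consists of the untried sets obtained by heeding one alarm of a set in the preceding generation. Let $\delta$ be the distance from $S^0$ to the nearest terminal set. No method that changes one index at a time can finish in fewer than $\delta$ steps. Theorem 2 shows that this search finishes in generation $\delta$.

If (P) is feasible and its binding constraints are independent, $\delta$ is the number $d(S^0)$ of [9]. If (P) is infeasible, every minimally infeasible set is terminal, by Lemma 1. The farthest such set in Geoffrion's bound can thus be replaced by the nearest.

The example of section 2.3 is degenerate. The set $\{2,3\}$ yields the optimal point, but with $u_2=-2$. Heeding this alarm gives $\{3\}$, and heeding the next gives $\{3,6\}$. This takes two generations, and $\delta=2$.

To use both results, alternate the trials of the two procedures. The total number of trials is then at most
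$$2\min\Big\{\sum_{k\le\delta}\binom mk,\ \ K\,40^r\log m\Big\}.$$
A good initial set keeps its advantage, and the cost of a poor one is limited by Theorem 1.

## 4. THE CASE OF LINEARLY MANY CONSTRAINTS

As $C$ grows, the sum of the series in section 2.2 tends to zero. For large $C$, almost all of the exponent therefore comes from step 0, where there are at most $Ch$ constraints (Theorem 3).

Consequently, a deterministic rule using $2^{o(m)}$ trials would yield, for every $\varepsilon>0$, one using $O(2^{\varepsilon r}\log m)$ trials. This parallels the sparsification lemma for satisfiability [10], although the proof is different.

### 4.1 Relation to Earlier Algorithms

Clarkson [5] reduces a linear program to subproblems with about $r^2$ constraints. Chazelle and Matoušek [4] derandomized his approach in a setting that includes convex objectives. Enumerating the trial sets of such subproblems gives $r^{O(r)}\log m$ trials. For linear objectives, Chan [3] reduced the total work to $O(r)^{r/2}(\log r)^{3r}m$. We know of no earlier deterministic bound of the form $2^{O(r)}\operatorname{poly}(m)$ on the trials needed for arbitrary $f$. When all the $a_i$ are independent, so that $m=r$, the algorithm of Szabó and Welzl [17] needs $O(1.61^m)$ trials.

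The randomized methods of Kalai [11], Matoušek, Sharir and Welzl [14], and Gärtner [8] have subexponential expected bounds. Linear programming itself now has a strongly polynomial algorithm [15, 12]. That algorithm works with the coefficients of an explicit linear objective, whereas here $f$ is accessible only through trials.

Several of our tools are borrowed. Discarding a fraction of the surviving candidates is the halving principle of learning theory [13]. Lemma 4 is a greedy form of the counting argument in [2]. The new step is to use it with an exponentially small fraction, on a sequence of problem sizes for which the losses are summable.

Theorem 2 is a nonlinear counterpart of results on short admissible pivot sequences. These are due to Fukuda, Lüthi and Namiki [6] under nondegeneracy, and to Fukuda and Terlaky [7] without it. The idea of altering the target certificate along the way is in the spirit of [7].

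## 5. DISCUSSION

The rule is suited to the situation in which trials are expensive and computations on the constraints alone are comparatively cheap. Even then its advantage is asymptotic. The base 40 is large, and we have not tried to minimize it.

Two questions remain open here. One is whether the lists of candidates and patterns can be avoided, so that the auxiliary arithmetic also becomes singly exponential. The other is whether a deterministic rule can use subexponentially many trials. By section 4, it suffices to settle this for $m=O(r)$. A superpolynomial lower bound is known for abstract orientations of the cube [1], but its instances are not known to come from concave programs.

## APPENDIX

Throughout, $f$ is as stated in the introduction. It then has a unique maximizer on every nonempty closed convex set [9, Lemma 1]. Arithmetic operations and comparisons on real numbers are counted at unit cost.

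**Lemma 1.** Every $G\subseteq M$ contains a set that is terminal for $G$.

*Proof.* If $P(G)$ is feasible, let $x$ be its solution. By the Kuhn–Tucker theorem, $-\nabla f(x)$ is a nonnegative combination of those $a_i$, $i\in G$, with $s_i(x)=0$. By Carathéodory's theorem for cones, linearly independent ones suffice. Their indices form the required set.

If $P(G)$ is infeasible, Farkas' lemma expresses the constant function $-1$ as a nonnegative combination of the $s_i$, $i\in G$. Again linearly independent ones suffice. ∎

**Lemma 2.** Let $R\subseteq G$, and let $S$ be terminal for $R$ but not for $G$. Then $S$ is independent. Moreover, $V=V_G(x^S)$ is disjoint from $R$ and meets every set $T$ that is terminal for $G$.

*Proof.* A dependent set has all its alarms among its own members, so it would be terminal for $G$ as well. Hence $S$ is independent, $x^S$ solves $P(R)$, and $V$ is nonempty and disjoint from $R$.

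Suppose that $V\cap T=\emptyset$. Then $x^S$ is feasible for $P(T)$, so $T$ cannot be dependent. Thus $x^T$ solves both $P(T)$ and $P(G)$. Since $R\subseteq G$, we have $f(x^S)\ge f(x^T)$. Uniqueness in $P(T)$ gives $x^S=x^T$. Then $V$ is empty, a contradiction. ∎

**Lemma 3.** Let $g=|G|\ge h$. The number of patterns of $G$ and the number of candidates are each at most $(eg/h)^h$.

*Proof.* There are $\sum_{k\le h}\binom gk\le(eg/h)^h$ candidates. For the patterns we use Sauer's lemma [16]: a family of more than $\sum_{k\le r}\binom gk$ subsets of $G$ induces, by intersection, all subsets of some $(r+1)$-element set.

Let $X\subseteq G$ have $r+1$ elements. There is a nonzero $y$ supported in $X$ with $\sum y_ia_i=0$. Thus $\sum y_is_i$ is a constant $c$. Changing the sign of $y$ if necessary, we may assume that either $c<0$, or $c=0$ and some $y_i<0$.

Suppose that $V_G(x)\cap X=\{i:y_i<0\}$. Then every term $y_is_i(x)$ is nonnegative, and it is positive when $y_i<0$. This contradicts both alternatives. So the patterns do not induce all subsets of $X$, and there are at most $\sum_{k\le r}\binom gk$ of them. ∎

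**Lemma 4.** Let $\mathcal F$ be a nonempty finite family of sets, and let $\mathcal V$ be a family of at most $N$ sets, where $N\ge1$. Let $q$ be a positive integer, and put $\theta=N^{-1/q}$. A greedy choice gives $T_1,\dots,T_q\in\mathcal F$ such that every $V\in\mathcal V$ disjoint from $T_1\cup\dots\cup T_q$ is disjoint from at least $\theta|\mathcal F|$ members of $\mathcal F$.

*Proof.* Call $V\in\mathcal V$ *poor* if it is disjoint from fewer than $\theta|\mathcal F|$ members of $\mathcal F$. Suppose that $p\ge1$ poor sets are disjoint from all members chosen so far. On average, a member of $\mathcal F$ is disjoint from fewer than $\theta p$ of these. Choose one that is disjoint from the fewest. If $p=0$, choose any member.

After $q$ choices, the number of poor sets not yet met is either zero or less than $\theta^qN=1$. Hence it is zero. ∎

Put
$$\phi(t)=\frac{1+2\ln t}{t},\qquad \gamma(C)=\sum_{j\ge0}\phi(C_j).$$
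Since $\phi(t^2)\le(2/t)\phi(t)$ for $t\ge1$, we have
$$\gamma(C)\le\frac{\phi(C)}{1-2/C}.\tag{1}$$

**Proposition 1.** SOLVE($G$) returns a set terminal for $G$. If $C_jh<|G|\le C_{j+1}h$, it executes its own step 2 at most
$$2h\ln(eC_{j+1})\,e^{h\phi(C_j)}$$
times, each time with $|R|\le C_jh$.

*Proof.* We use induction on $|G|$. Step 0 succeeds by Lemma 1. In step 2 we have $|R|\le C_jh<|G|$, so the recursive call succeeds.

By Lemma 3 there are at most $N$ patterns, and initially at most $N$ candidates. Put $\theta=N^{-1/C_j}=e^{-h\phi(C_j)}$. Fix a set $T$ terminal for $G$. It is a candidate, and by Lemma 2 it is never deleted.

In an unsuccessful pass, $V_G(x^S)$ is a pattern disjoint from $R$. By Lemma 4, at least a fraction $\theta$ of $\mathcal F$ is deleted. After $t$ unsuccessful passes, therefore,
$$1\le|\mathcal F|\le Ne^{-\theta t}.$$
The total number of passes is at most $1+\theta^{-1}\ln N\le2\theta^{-1}\ln N$, which is the stated bound. ∎

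**Proposition 2.** Fix $C$ and a constant $K_0\ge1$. If $|G|\le K_0h^3$, then SOLVE($G$) carries out the enumeration of step 0 at most
$$\exp\big(\gamma(C)h+O(\log^2h)\big)$$
times, counting all recursive calls.

*Proof.* Let $J$ be the least index with $|G|\le C_Jh$. The case $J=0$ is immediate. Otherwise $C_{J-1}<K_0h^2$, so $C_J<K_0^2h^4$ and $J=O(\log h)$. Multiplying the bounds of Proposition 1 for $j=0,\dots,J-1$ gives at most
$$\big(2h\ln(eC_J)\big)^J e^{\gamma(C)h}.$$
The first factor is $\exp(O(\log^2h))$. ∎

The next proposition uses the following case of the deterministic net construction in [4].

> Given a list of $L$ affine inequalities in $r$ variables, with repetitions allowed, and $0<\eta\le1/2$, one can find in $(r/\eta)^{O(r)}L$ operations a sublist of size $O((r/\eta)\log(r/\eta))$ such that every point satisfying the sublist violates at most $\eta L$ members of the list.

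It applies here because Gaussian elimination writes all the $s_i$ as affine functions of $r$ linear forms in $x$.

**Proposition 3** (after [5, 4]). A terminal set for (P) can be found deterministically by solving at most $1+6h\ln m$ subproblems $P(R)$, each with $|R|=O(h^2\log h)$.

*Proof.* Give each constraint the weight $w_i=1$, and let $W$ denote the current total weight. In each round, form a list with $\lceil mw_i/W\rceil$ copies of constraint $i$. It has at most $2m$ members. Let $R$ index the sublist obtained with $\eta=1/(4h)$, and find a set $S$ terminal for $R$. If $S$ is terminal for $M$, stop. Otherwise double the weights on $V=V_M(x^S)$.

The point $x^S$ violates at most $m/(2h)$ members of the list. Hence the weight of $V$ before doubling is at most $W/(2h)$.

Fix a terminal set $T$. By Lemma 2, each unsuccessful round doubles the weight of one of its at most $h$ members. After $t\ge1$ such rounds,
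$$2^{t/h}\le W\le m\,e^{t/(2h)}.$$
Thus $t\le h\ln m/(\ln2-\tfrac12)<6h\ln m$. ∎

**Theorem 1.** There is an absolute constant $K$ and a deterministic rule that finds a terminal set for (P) in at most $K\,40^r\log m$ trials. Apart from the trials, it uses $h^{O(h)}mn\log m$ arithmetic operations.

*Proof.* Apply Proposition 3, and solve each subproblem by SOLVE with $C=5$. One enumeration in step 0 uses at most
$$\sum_{k\le h}\binom{5h}{k}\le\sum_k\binom{5h}{k}4^{h-k}=\Big(\frac{5^5}{4^4}\Big)^h<e^{2.5021h}$$
trials. Using (1) for the tail of the series,
$$\gamma(5)=\phi(5)+\phi(25)+\phi(625)+\gamma(625^2)<0.8438+0.2976+0.0223+0.0001=1.1638.$$
By Proposition 2, the number of trials is at most
$$(1+6h\ln m)\exp\big(3.666\,h+O(\log^2h)\big).$$
Since $\ln40>3.688$ and $h=r+1$, the first assertion follows.

It remains to count the arithmetic. The initial elimination costs $O(mnr)$, each net costs $h^{O(h)}m$, and evaluating the constraints after a trial costs $O(mn)$.

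Every set $G$ passed to SOLVE has $O(h^3)$ elements. Its patterns can be listed by introducing one constraint at a time and testing both extensions of each pattern already found. Each test concerns weak and strict linear inequalities in $r$ variables. It is decided by a linear program in $r+1$ variables, in $h^{O(h)}$ operations. Listing the patterns, listing the candidates, and carrying out a greedy choice therefore cost $h^{O(h)}$ each. They are performed $2^{O(h)}\log m$ times in all. ∎

**Theorem 2.** Let $S^0$ be any trial set, and let $\delta$ be its distance to the nearest terminal set. Then Geoffrion's search first reaches a terminal set in generation $\delta$. It uses at most $\sum_{k\le\delta}\binom mk$ trials.

*Proof.* The alarms of a trial set depend only on that set. The search is thus a breadth-first search in the directed graph whose arcs correspond to heeding an alarm. Each arc changes one index. It suffices, for both assertions, to find a path of length at most $\delta$ from $S^0$ to some terminal set.

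Let $T$ be a terminal set at distance $\delta$ from $S^0$. For $X\subseteq M$, put
$$\nu(X)=|X|-\operatorname{rank}\{a_i:i\in X\}.$$
Adding one index raises $\nu$ by zero or one. In each of two cases we define a nonnegative integer $\Phi$, initially at most $\delta$, and show that at a nonterminal set it can be lowered by heeding an alarm.

*The feasible case.* Let $x^*$ solve (P), and put $B=\{i:s_i(x^*)=0\}$. A *multiplier* is a vector $u\ge0$, supported in $B$, with $\nabla f(x^*)+\sum u_ia_i=0$. If $u$ has support $A$, put
$$\Phi(S,u)=|A\setminus S|+|S\setminus B|+\nu\big((S\cap B)\cup A\big).$$

Start with $u=u^T$. Then $A\subseteq T\subseteq B$, and $T$ is independent. Hence
$$\Phi(S^0,u)\le|T\setminus S^0|+|S^0\setminus B|+|(S^0\cap B)\setminus T|=\delta.$$
Now let $S$ be nonterminal and let $u$ be any multiplier. There are three possibilities.

(i) *$S$ is dependent.* Since $\sum y_i^Ss_i(x^*)=-1$, some $i\in S\setminus B$ has $y_i^S<0$. Removing it lowers the second term of $\Phi$ and leaves the others unchanged.

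(ii) *$S$ is independent and $x^S\ne x^*$.* Strict concavity and complementarity give
$$0>\big(\nabla f(x^S)-\nabla f(x^*)\big)(x^S-x^*)=\sum_{i\in A\setminus S}u_is_i(x^S)+\sum_{i\in S\setminus B}u_i^Ss_i(x^*).$$
So there is an alarm in $A\setminus S$ or in $S\setminus B$. Heeding it lowers the first or the second term of $\Phi$ and leaves the others unchanged.

(iii) *$S$ is independent and $x^S=x^*$.* Then $S\subseteq B$, and $u^S$ has a negative entry. Let $k$ attain
$$\lambda=\min\Big\{\frac{u_i}{u_i-u_i^S}:u_i^S<0\Big\},\qquad 0\le\lambda<1.$$
The vector $u'=(1-\lambda)u+\lambda u^S$ is a multiplier with $u'_k=0$. Let $A'$ be its support, and heed the alarm $k$ to obtain $S'=S\setminus\{k\}$. Outside $S$, the vector $u'$ is a positive multiple of $u$. Therefore
$$A'\setminus S'=A\setminus S,\qquad S'\cup A'=(S\cup A)\setminus\{k\}.\tag{2}$$
The relation $\sum(u_i-u_i^S)a_i=0$ is supported in $S\cup A$ and has a nonzero coefficient at $k$. Removing $k$ from $S\cup A$ thus preserves the rank and lowers $\nu$ by one. Hence $\Phi(S',u')=\Phi(S,u)-1$.

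*The infeasible case.* A *certificate* is a vector $y\ge0$ with $\sum y_is_i\equiv-1$. If $y$ has support $A$, put
$$\Phi(S,y)=|A\setminus S|+\nu(S\cup A)-1.$$
This is nonnegative, because $y\neq0$ and $\sum y_ia_i=0$.

Start with $y=y^T$. Since $T$ is a dependent trial set, $\nu(T)=1$. Hence
$$\Phi(S^0,y)\le|T\setminus S^0|+|S^0\setminus T|=\delta.$$

If $S$ is independent, then $\sum y_is_i(x^S)=-1$ shows that there is an alarm in $A\setminus S$. Heeding it lowers $\Phi$ by one.

If $S$ is dependent and nonterminal, define $k$, $\lambda$, $y'$ and $S'$ as in (iii), with $y,y^S$ in place of $u,u^S$. Then $y'$ is a certificate and (2) holds. The relation $\sum y_i^Sa_i=0$ is supported in $S$ and has a nonzero coefficient at $k$. So $\nu$, and with it $\Phi$, falls by one.

In both cases a terminal set is reached after at most $\delta$ steps. ∎

**Theorem 3.** For every $\varepsilon>0$ there are constants $C_\varepsilon$ and $K_\varepsilon$ such that a terminal set for (P) can be found deterministically by solving at most $K_\varepsilon2^{\varepsilon r}\log m$ subproblems $P(R)$ with $|R|\le C_\varepsilon(r+1)$. No other access to $f$ is needed.

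*Proof.* By (1), we can choose an integer $C=C_\varepsilon\ge5$ with $\gamma(C)<\varepsilon\ln2$. Apply Proposition 3 and SOLVE, regarding each enumeration in step 0 as the solution of one subproblem. By Proposition 2, there are at most
$$(1+6h\ln m)\exp\big(\gamma(C)h+O(\log^2h)\big)\le K_\varepsilon2^{\varepsilon r}\log m$$
of them. The remaining steps use only their answers and the constraint data. ∎

## REFERENCES

1. Baligács, J., Y. Disser and N. Mosis, "Finding the Sink of an Acyclic Unique Sink Orientation Takes Superpolynomial Time," arXiv:2612.37748, 2026.
2. Blumer, A., A. Ehrenfeucht, D. Haussler and M. Warmuth, "Occam's Razor," *Information Processing Letters*, Volume 24, 1987, 377–380.
3. Chan, T. M., "Improved Deterministic Algorithms for Linear Programming in Low Dimensions," *ACM Transactions on Algorithms*, Volume 14, 2018.
4. Chazelle, B. and J. Matoušek, "On Linear-Time Deterministic Algorithms for Optimization Problems in Fixed Dimension," *Journal of Algorithms*, Volume 21, 1996, 579–597.
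5. Clarkson, K. L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," *Journal of the ACM*, Volume 42, 1995, 488–499.
6. Fukuda, K., H.-J. Lüthi and M. Namiki, "The Existence of a Short Sequence of Admissible Pivots to an Optimal Basis in LP and LCP," *International Transactions in Operational Research*, Volume 4, 1997, 273–284.
7. Fukuda, K. and T. Terlaky, "On the Existence of a Short Admissible Pivot Sequence for Feasibility and Linear Optimization Problems," *Pure Mathematics and Applications*, Volume 10, Number 4, 2000.
8. Gärtner, B., "A Subexponential Algorithm for Abstract Optimization Problems," *SIAM Journal on Computing*, Volume 24, 1995, 1018–1035.
9. Geoffrion, A. M., "An Approach to Strictly Concave Programming with Linear Constraints," Working Paper No. 86, Western Management Science Institute, University of California, Los Angeles, 1965.
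10. Impagliazzo, R., R. Paturi and F. Zane, "Which Problems Have Strongly Exponential Complexity?" *Journal of Computer and System Sciences*, Volume 63, 2001, 512–530.
11. Kalai, G., "A Subexponential Randomized Simplex Algorithm," *Proceedings of the 24th ACM Symposium on Theory of Computing*, 1992, 475–482.
12. Li, Y., J. Tang and C. Fang, "Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations," arXiv:2612.15390, 2026.
13. Littlestone, N., "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm," *Machine Learning*, Volume 2, 1988, 285–318.
14. Matoušek, J., M. Sharir and E. Welzl, "A Subexponential Bound for Linear Programming," *Algorithmica*, Volume 16, 1996, 498–516.
15. OpenAI, "Strongly Polynomial Linear Programming," preprint, 2026.
16. Sauer, N., "On the Density of Families of Sets," *Journal of Combinatorial Theory, Series A*, Volume 13, 1972, 145–147.
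17. Szabó, T. and E. Welzl, "Unique Sink Orientations of Cubes," *Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science*, 2001, 547–555.
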